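# Largest averaged deviations of strictly Orlicz processes with a given covariance function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how large the averaged deviation $\sup_t|X(t)-f(t)-\int(X-f)\,d\nu|$ can be if $X$ is a strictly Orlicz process with a prescribed covariance function. The index set is compact, $U(x)/x^2$ is nondecreasing, and the Orlicz space $L_U$ contains Gaussian variables. For every covariance function, we bound the largest possible quantiles from below in terms of errors of linear prediction from randomly placed observations. Under strong local nondeterminism, the majorizing measure bound is shown to be attained, up to a constant factor, at every probability level $p\le1/2$; if there is no majorizing measure, then some process is unbounded with probability one. As examples, we obtain exact criteria for generalized Ornstein–Uhlenbeck processes, for fields of Matérn type and, when $U\in\Delta_2$, for series in $U$-lacunary orthonormal systems.

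## 1 Introduction

The subject of this paper is the functional
$$
\operatorname{dev}(X-f)=\sup_{t\in S}\Big|X(t)-f(t)-\int_S\big(X(u)-f(u)\big)\,d\nu(u)\Big|,
$$
where $X$ is a process from an Orlicz space $L_U(\Omega)$, $f$ is a function, and $\nu$ is a probability measure. Yamnenko [19] estimated it from above by means of majorizing measures and applied the estimates to processes of which only the covariance function is known. We ask the converse question: *how large can the deviation actually be, once the covariance function and the Orlicz space are fixed?* We consider strictly Orlicz processes [2], for which the covariance controls the Orlicz norms of all linear combinations of values.

For Gaussian processes, the existence of a majorizing measure is sufficient for boundedness by Fernique [7] and necessary by Talagrand [17]. Talagrand [18] and Bednorz [3] proved sufficiency under Orlicz conditions on increments. Our upper estimate in terms of majorizing measures follows quickly from [3]. The contribution of this paper is the lower estimates.

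Necessity has been established in several other settings. Talagrand [18], Bednorz [4], and Olejnik [14] considered all processes whose increments are dominated in $L_U$ by a given metric. In particular, Bednorz [4] proved necessity when some power of the metric greater than one is still a metric. These results do not prescribe the covariance and concern only single increments. Paszkiewicz [15] characterized by majorizing measures the coefficients for which all orthogonal series converge, and Bednorz [5] simplified the proof. This is the closest earlier result; it corresponds to $U(x)=x^2$ and the covariance $\min(s,t)$. Orthogonal systems that are lacunary in Orlicz spaces were studied by Balykbaev [1] and by Kashin and Limonova [9].

We assume that $U(x)/x^2$ is nondecreasing and that $L_U(\Omega)$ contains Gaussian variables. Theorem 1 gives a lower estimate for an arbitrary covariance function on a compact set. Theorem 2 shows that, under strong local nondeterminism, majorizing measures determine the largest quantiles up to a constant factor. It covers Orlicz functions from $x^2$, as in [15], up to $e^{x^2}-1$, as in [17]. The construction orthogonalizes a random sample in blocks and rests on an inequality for nuclear norms (Lemma 2).

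As an example, we show that all strictly Orlicz processes on $[0,T]$ with covariance $e^{-\tau|t-s|}$ are bounded if and only if $\int_1^\infty U(x)^{-1/2}dx<\infty$. This condition fails for $L_2$, so the boundedness asserted in [19, Theorem 5] does not hold in general. We also extend the theorem of Paszkiewicz to $U$-lacunary systems with $U\in\Delta_2$. Finally, we treat smooth fields, for which Theorem 1 gives the exact criterion although majorizing measures need not.

## 2 Strictly Orlicz processes. Basic definitions

An *$N$-function* is an even convex function $U$ that vanishes only at zero and satisfies $U(x)/x\to0$ as $x\to0$ and $U(x)/x\to\infty$ as $x\to\infty$; see [10]. The space $L_U(\Omega)$ carries the norm
$$\|Z\|_U=\inf\{r>0:\mathbf EU(Z/r)\le1\}.$$
We write $U\in\Delta_2$ if $U(2x)\le CU(x)$ for all large $x$.

**Definition 1** ([2]). A centered square-integrable process $X$ is *strictly Orlicz with constant $K$* if all finite linear combinations satisfy
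$$\Big\|\sum a_iX(t_i)\Big\|_U\le K\Big\|\sum a_iX(t_i)\Big\|_2 .$$

Let $R$ be a covariance function on a set $S$. Write $R(s,t)=\langle\phi(s),\phi(t)\rangle$, where $\phi$ takes values in a real Hilbert space $H$, and put $d(s,t)=|\phi(s)-\phi(t)|$. Throughout, $(S,d)$ is a compact metric space of diameter $D>0$, so $H$ can be taken separable. Closed balls are denoted by $B(t,r)$. All measures on $S$ are Borel probability measures, and the averaging measure $\nu$ is arbitrary.

Integrals of processes are taken in mean square. Suprema of processes are taken over a countable dense subset of $S$, which amounts to using separable versions. Put $\operatorname{osc}Z=\sup_{s,t}|Z(s)-Z(t)|$. If $Z$ is mean-square continuous, then $\int Z\,d\nu$ is a limit of convex combinations of its values. Hence, with probability one,
$$
\tfrac12\operatorname{osc}Z\le\operatorname{dev}Z\le\operatorname{osc}Z. \tag{1}
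$$

**Definition 2.** For $0<p\le1$, put
$$
I_{p,\mu}(t)=\int_0^DU^{-1}\Big(\frac1{p\,\mu(B(t,r))}\Big)dr,\qquad 
\mathcal M_p=\inf_\mu\sup_{t\in S}I_{p,\mu}(t).
$$
A measure $\mu$ is *majorizing* if $\sup_tI_{1,\mu}(t)<\infty$.

By the concavity of $U^{-1}$, we have $\mathcal M_1\le\mathcal M_p\le\mathcal M_1/p$.

**Lemma 1** (Bednorz [3, Theorem 1.1 and Corollary 1.2]). *Let $V$ be an $N$-function, and let*
$$m=\sup_t\int_0^DV^{-1}\big(1/\mu(B(t,r))\big)\,dr<\infty.$$

a) *If $\mathbf EV\big((X(s)-X(t))/d(s,t)\big)\le1$ for all $s\ne t$, then $\mathbf E\operatorname{osc}X\le32m$.*

b) *There is a probability measure $\pi$ on $S\times S$ such that every continuous function $g$ satisfies, with $0/0=0$,*
$$\operatorname{osc}g\le32m\Big(1+\int V\Big(\frac{g(s)-g(t)}{d(s,t)}\Big)d\pi(s,t)\Big).$$

**Definition 3.** The *prediction error* at $t$ from the points $s_1,\dots,s_n$ is
$$
\operatorname{err}(t\mid s_1,\dots,s_n)=\min\Big\{\Big|\phi(t)-\sum a_i\phi(s_i)\Big|:\sum a_i=1\Big\}.
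$$
For independent points $t_0,t_1,\dots$ with law $\mu$, put
$$
\sigma_n(\mu)=\mathbf E\operatorname{err}(t_n\mid t_0,\dots,t_{n-1}),\qquad 
\mathcal P_p=\sup_\mu\int_0^\infty\sigma_{\lceil pU(x)\rceil}(\mu)\,dx .
$$

Note that $D\ge\sigma_1(\mu)\ge\sigma_2(\mu)\ge\cdots$.

**Definition 4.** The covariance $R$ is *strongly locally nondeterministic with constant $\kappa\in(0,1]$* if, for all $n$ and all $t,s_1,\dots,s_n\in S$,
$$\operatorname{err}(t\mid s_1,\dots,s_n)\ge\kappa\min_id(t,s_i).$$

**Example 1.** Put $r=\min_i|t-s_i|$.

(i) Let $R(s,t)=\min(s,t)$. The error is the $L_2(\mathbb R)$-norm of a function $\mathbf 1_{(-\infty,t]}-\sum a_i\mathbf 1_{(-\infty,s_i]}$. This function is constant on each of $(t-r,t)$ and $(t,t+r)$, with a unit jump between them. So the squared error is at least $r/2$, and we can take $\kappa=2^{-1/2}$.

(ii) Let $R(s,t)=e^{-\tau|t-s|}$ with $\tau>0$. The Gaussian process with this covariance is Markov, so the squared error is at least its conditional variance at $t$ given the values at $t\pm r$. This equals $\tanh\tau r\ge1-e^{-\tau r}$. Again we can take $\kappa=2^{-1/2}$.

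(iii) The covariance of fractional Brownian motion on any compact subset of $\mathbb R^k$ is strongly locally nondeterministic. This follows from Pitt [16] after moving the origin to $s_1$.

## 3 Distribution of deviations for an arbitrary covariance function

The following two assumptions are in force for the rest of the paper.

**Assumption 1.** The $N$-function $U$ is normalized by $U(1)=1$, the ratio $U(x)/x^2$ is nondecreasing for $x>0$, and a standard Gaussian variable $\gamma$ belongs to $L_U(\Omega)$.

Up to normalization, examples are $|x|^q$ with $q\ge2$, $x^2\ln^\alpha(e+|x|)$ with $\alpha\ge0$, $x^2e^{|x|^\alpha}$ with $0<\alpha\le2$, and $e^{x^2}-1$.

Fix $K>\|\gamma\|_U$ and put $\varepsilon=\min\{1/2,K-\|\gamma\|_U\}$. Let $\mathcal X$ be the class of all strictly Orlicz processes with constant $K$ and covariance $R$, on arbitrary probability spaces. It contains the Gaussian process. For $U(x)=x^2$, it contains every centered process with covariance $R$.

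**Assumption 2.** The function $f$ satisfies $|f(s)-f(t)|\le Kd(s,t)$.

For a given $p\in(0,1]$, write
$$v(y)=U^{-1}(y/p),\qquad w(y)=v(y)/\sqrt y .$$
The function $v$ is increasing and concave with $v(0)=0$. The function $w$ is nonincreasing by Assumption 1. Also,
$$
\int_0^\infty\sigma_{\lceil pU(x)\rceil}(\mu)\,dx=\sum_{n\ge1}\big(v(n)-v(n-1)\big)\sigma_n(\mu). \tag{2}
$$

Call a bounded random vector $\xi$ in $H$ *$p$-admissible* if $p\,\mathbf EU(\langle\xi,h\rangle)\le1$ whenever $|h|\le1$. Put
$$W_p=\sup\{\mathbf E\operatorname{osc}\langle\xi,\phi(\cdot)\rangle:\ \xi\text{ is $p$-admissible}\}.$$
Constant vectors of length $v(1)$ are $p$-admissible, and $U(cx)\le c^2U(x)$ for $0\le c\le1$. Therefore
$$
W_p\ge v(1)D,\qquad W_{p'}\ge\sqrt{p/p'}\;W_p\quad\text{for }p\le p'\le1. \tag{3}
$$

We first show that $W_p$ dominates $\mathcal P_p$, and then turn admissible vectors into processes from $\mathcal X$. The use of operator ideal norms in problems of this kind goes back to Kwapień and Pełczyński [11].

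**Lemma 2.** *Let $y_1,\dots,y_M$ be exchangeable bounded random vectors in $H$. Let $\Lambda_k$ be the trace of the square root of the Gram matrix of $y_1,\dots,y_k$, and let $d_k$ be the distance from $y_k$ to the linear span of $y_1,\dots,y_{k-1}$. Then*
$$\frac{\mathbf E\Lambda_M}{\sqrt M}\ge\sum_{k=1}^M\frac{\mathbf Ed_k}{2\sqrt k}.$$

*Proof.* First fix $k\ge2$ nonrandom vectors. Let $A$ be the square root of their Gram matrix, and let $\Lambda=\operatorname{tr}A$. Let $\Lambda^{(i)}$ be the corresponding trace with $y_i$ omitted, and let $b_i$ be the distance from $y_i$ to the span of the other vectors. We claim that
$$
(\Lambda^{(i)})^2\le(\Lambda-b_i)(\Lambda-A_{ii}). \tag{4}
$$

All these quantities depend only on the Gram matrix. So we may take $y_j=A\delta_j$, where $\delta_1,\dots,\delta_k$ is the standard basis of $\mathbb R^k$. If $\Pi$ is the orthogonal projection onto $\delta_i^\perp$, then $\Lambda^{(i)}$ is the nuclear norm of $A\Pi$.

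The nuclear norm of a product is at most the product of the Hilbert–Schmidt norms of the factors. We have $\|A^{1/2}\|_{HS}^2=\Lambda$ and $\|A^{1/2}\Pi\|_{HS}^2=\Lambda-A_{ii}$. This proves (4) when $b_i=0$.

If $b_i>0$, then let $e$ be the unit vector in the direction of the component of $y_i$ orthogonal to the other vectors. Then $Ae=b_i\delta_i$. The nonzero vector $z=A^{1/2}e$ is orthogonal to $A^{1/2}\delta_j$ for all $j\ne i$. Hence $A\Pi=(A^{1/2}Q)(A^{1/2}\Pi)$, where $Q$ is the orthogonal projection onto $z^\perp$. Moreover,
$$
\|A^{1/2}Q\|_{HS}^2=\Lambda-\frac{|A^{1/2}z|^2}{|z|^2}=\Lambda-\frac{b_i^2}{\langle Ae,e\rangle}\le\Lambda-b_i .
$$
Thus (4) holds in this case too.

Put $\bar b=k^{-1}\sum b_i$. Since $\sum A_{ii}=\Lambda$, inequality (4) and the Cauchy–Schwarz inequality give
$$
\frac1k\sum_i\Lambda^{(i)}\le\sqrt{\frac{k-1}k\,\Lambda(\Lambda-\bar b)}\le\sqrt{\frac{k-1}k}\,\Big(\Lambda-\frac{\bar b}2\Big).
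$$
Taking expectations and using exchangeability, we obtain
$$\frac{\mathbf E\Lambda_k}{\sqrt k}\ge\frac{\mathbf E\Lambda_{k-1}}{\sqrt{k-1}}+\frac{\mathbf Ed_k}{2\sqrt k}.$$
It remains to sum over $k$ and note that $\Lambda_1=d_1$. ∎

**Lemma 3.** *Let $\mu$ be a measure on $S$, and let $0=N_0<N_1<\dots<N_J$ be integers. There are Borel maps $\eta_j:S\times S\to H$ such that, with all integrals taken with respect to $\mu\times\mu$,*
$$
|\eta_j|\le\sqrt{N_j},\qquad \sum_{j=1}^J\iint\langle\eta_j,h\rangle^2\le|h|^2\quad(h\in H), \tag{5}
$$
$$
\iint\langle\eta_j(s,t),\phi(t)-\phi(s)\rangle\ge\sum_{N_{j-1}<n\le N_j}\frac{\sigma_n(\mu)}{2\sqrt n}. \tag{6}
$$

*Proof.* Take independent points $t_0,t_1,\dots$ with law $\mu$. Let $P_n$ be the orthogonal projection onto the span of $\phi(t_i)-\phi(t_0)$, $i\le n$. Fix $j$, write $L=N_{j-1}$ and $M=N_j-L$, and put
$$y_i=(I-P_L)\big(\phi(t_{L+i})-\phi(t_0)\big),\qquad 1\le i\le M.$$
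These vectors are exchangeable and span the range of $P_{N_j}-P_L$. In the notation of Lemma 2, $\mathbf Ed_k=\sigma_{L+k}(\mu)$.

We apply the symmetric orthogonalization of Löwdin [12]. Define $Y:\mathbb R^M\to H$ by $Y\delta_i=y_i$, let $Y=O(Y^*Y)^{1/2}$ be its polar decomposition, and put $u_i=O\delta_i$. The partial isometry $O=\lim_{a\downarrow0}Y(Y^*Y+aI)^{-1/2}$ is a Borel function of the sample and has the same range as $Y$. Therefore $|u_i|\le1$ and
$$
\sum_i\langle u_i,h\rangle^2=|(P_{N_j}-P_L)h|^2,\qquad
\sum_i\langle u_i,\phi(t_{L+i})-\phi(t_0)\rangle=\sum_i\langle u_i,y_i\rangle=\Lambda_M .
$$
Define
$$\eta_j(s,t)=\frac1{\sqrt M}\sum_{i=1}^M\mathbf E\big(u_i\mid t_0=s,\ t_{L+i}=t\big).$$
Then $|\eta_j|\le\sqrt M\le\sqrt{N_j}$. By the Cauchy–Schwarz and Jensen inequalities,
$$\iint\langle\eta_j,h\rangle^2\le\mathbf E|(P_{N_j}-P_{N_{j-1}})h|^2 .$$
The projections on the right have mutually orthogonal ranges for different $j$, which gives (5). The left side of (6) equals $\mathbf E\Lambda_M/\sqrt M$, so (6) follows from Lemma 2. ∎

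**Lemma 4.** *For all $0<p\le1$, we have $\mathcal P_p\le18W_p$.*

*Proof.* Fix $\mu$ and an integer $N\ge1$, and write $\sigma_n=\sigma_n(\mu)$.

*Choice of blocks.* We use the discretization of quasi-concave functions known from interpolation theory [6]. Start from $N$ and go down. Given $m\ge1$, choose as its predecessor the largest integer $n\in[1,m)$ such that
$$v(n)\le v(m)/2\quad\text{and}\quad w(n)\ge2w(m).$$
If there is none, choose $0$ and stop. This yields $0=N_0<\dots<N_J=N$. The numbers $v_j=v(N_j)$ and $w_j=w(N_j)$ satisfy
$$
v_{j+1}\ge2v_j,\qquad w_{j+1}\le w_j/2\qquad(1\le j<J). \tag{7}
$$
By maximality, for each $j\ge1$,
$$
v_j<2v(N_{j-1}+1)\quad\text{or}\quad w(N_{j-1}+1)<2w_j. \tag{8}
$$

*An admissible vector.* On $(S\times S,\mu\times\mu)$, put $\xi=\frac14\sum_jw_j\eta_j$, with $\eta_j$ from Lemma 3. Let $|h|\le1$. At a fixed point of $S\times S$, write $z_l=\langle\eta_l,h\rangle$ and $x=|\langle\xi,h\rangle|$. By (5), $w_l|z_l|\le v_l$, so $x\le v_J$ by (7).

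Let $j\ge1$ be the least index with $x\le v_j$. Then $\sum_{l<j}w_l|z_l|\le2v_{j-1}\le2x$, where $v_0=0$. Consequently,
$$2x\le\sum_{l\ge j}w_l|z_l|\le2w_j\Big(\sum_lz_l^2\Big)^{1/2}.$$
By Assumption 1,
$$pU(x)\le x^2\,\frac{pU(v_j)}{v_j^2}=\frac{x^2}{w_j^2}\le\sum_lz_l^2 .$$
Integrating and using (5), we see that $\xi$ is $p$-admissible. Put $c_n=w_j/(2\sqrt n)$ for $N_{j-1}<n\le N_j$. Then (6) gives
$$
\sum_{n\le N}c_n\sigma_n\le4\iint\langle\xi(s,t),\phi(t)-\phi(s)\rangle\le4W_p. \tag{9}
$$

*Summation.* Let $C_n=c_1+\dots+c_n$, and let $N_{j-1}<n\le N_j$. The sequence $(c_n)$ decreases, so $C_n\ge nc_n=w_j\sqrt n/2$. In the same way, $C_n\ge C_{N_{j-1}}\ge v_{j-1}/2$.

In the first case of (8), the subadditivity of $v$ gives $v(n)\le v_j\le2v(1)+2v_{j-1}$. In the second case, $v(n)=w(n)\sqrt n\le2w_j\sqrt n$. In both cases,
$$v(n)\le2v(1)+4C_n .$$
Since $(\sigma_n)$ is nonnegative and nonincreasing, summation by parts, (3), and (9) yield
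$$
\sum_{n\le N}\big(v(n)-v(n-1)\big)\sigma_n\le2v(1)\sigma_1+4\sum_{n\le N}c_n\sigma_n\le18W_p .
$$
Let $N\to\infty$ and use (2). ∎

**Lemma 5.** *If $W_1=\infty$, then there is $X\in\mathcal X$ with $\operatorname{dev}(X-f)=\infty$ almost surely. In every case, for each $0<p\le1/2$, there is $X\in\mathcal X$ such that*
$$\mathbf P\{\operatorname{dev}(X-f)\ge\varepsilon W_p/6\}\ge p .$$

*Proof.* *Step 1.* Let $0<q\le1$ and $0<a<W_q/2$. We construct a symmetric $1$-admissible vector $\xi'$ such that
$$
\mathbf P\{\operatorname{osc}\langle\xi',\phi(\cdot)\rangle=a\}=q. \tag{10}
$$
Choose a $q$-admissible $\xi$ for which $Z=\operatorname{osc}\langle\xi,\phi(\cdot)\rangle$ satisfies $\mathbf EZ\ge2a$. Then $b=\mathbf EZ\mathbf 1_{\{Z\ge a\}}\ge a$. Under the probability measure $d\mathbf Q=b^{-1}Z\mathbf 1_{\{Z\ge a\}}d\mathbf P$, the vector $a\xi/Z$ produces oscillation exactly $a$. By convexity, for $|h|\le1$,
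$$\mathbf E_{\mathbf Q}U(\langle a\xi/Z,h\rangle)\le\frac ab\,\mathbf EU(\langle\xi,h\rangle)\le\frac1q .$$
To obtain $\xi'$, multiply this vector by an independent variable equal to $1,-1,0$ with probabilities $q/2,q/2,1-q$.

*Step 2.* Let $Y$ be a centered process such that, for all finite linear combinations,
$$
\Big\|\sum a_iY(t_i)\Big\|_U\le\Big|\sum a_i\phi(t_i)\Big|. \tag{11}
$$
Since $x^2\le1+U(x)$, we have $\|\cdot\|_2\le\sqrt2\,\|\cdot\|_U$. Thus $R-\varepsilon^2R_Y$ is nonnegative definite, where $R_Y$ is the covariance of $Y$. Let $G$ be an independent centered Gaussian process with covariance $R-\varepsilon^2R_Y$. Then $X=\varepsilon Y+G$ has covariance $R$. By the triangle inequality, it is strictly Orlicz with constant $\varepsilon+\|\gamma\|_U\le K$. So $X\in\mathcal X$.

*Step 3.* Suppose that $W_1<\infty$. By (3), $W_p<\infty$, and Step 1 applies with $q=2p$ and $a=W_p/3$. Apply Step 2 to $Y=\langle\xi',\phi(\cdot)\rangle$. We have
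$$2\varepsilon\operatorname{osc}Y\le\operatorname{osc}(\varepsilon Y+G-f)+\operatorname{osc}(-\varepsilon Y+G-f).$$
The two terms on the right have the same law. By (10), $\mathbf P\{\operatorname{osc}(X-f)\ge\varepsilon a\}\ge p$, and (1) gives the assertion.

*Step 4.* Suppose that $W_1=\infty$. Step 1 with $q=1$ gives independent symmetric bounded processes $Y_n$ that satisfy (11) and $\operatorname{osc}Y_n=4^n$. The series $Y=\sum_{n\ge1}2^{-n}Y_n$ converges at each point, in $L_U$ and almost surely, and its sum satisfies (11). Define $X$ by Step 2.

Changing the sign of $Y_n$ alone and arguing as in Step 3, we get
$$\mathbf P\{\operatorname{osc}(X-f)\ge\varepsilon2^n\mid G\}\ge1/2\qquad\text{for all }n.$$
Hence the event $\{\operatorname{osc}(X-f)=\infty\}$ has conditional probability at least $1/2$. For fixed $G$, it is a tail event of $(Y_n)$, because each $Y_n$ is bounded. By the zero–one law, it has probability one. ∎

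**Theorem 1.** *Let Assumptions 1 and 2 hold.*

a) *For all $X\in\mathcal X$ and $0<p\le1$,*
$$\mathbf P\{\operatorname{dev}(X-f)>33K\mathcal M_p\}\le p .$$

b) *If $0<p\le1/2$ and $\mathcal P_p<\infty$, then there is $X\in\mathcal X$, depending on $p$, such that*
$$\mathbf P\Big\{\operatorname{dev}(X-f)>\frac{\varepsilon}{110}\,\mathcal P_p\Big\}\ge p .$$

c) *If $\mathcal P_p=\infty$ for some $p$, then there is $X\in\mathcal X$ with $\operatorname{dev}(X-f)=\infty$ almost surely.*

*Proof.* For a), we may assume that $\mathcal M_p<\infty$. Suppose that the event $A=\{\operatorname{osc}X>32K\mathcal M_p\}$ has probability at least $p$. Then $X/K$ satisfies the hypothesis of Lemma 1a) with $V=pU$ under $\mathbf P(\cdot\mid A)$. This gives $\mathbf E(\operatorname{osc}X\mid A)\le32K\mathcal M_p$, contrary to the definition of $A$. So $\mathbf P(A)<p$. Since $\operatorname{osc}f\le KD\le K\mathcal M_p$, assertion a) follows from (1).

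Assertions b) and c) follow from Lemmas 4 and 5 and (3). ∎

## 4 Distribution of deviations for locally nondeterministic covariance functions

We need a known duality, which goes back to Fernique; see [5] and [13] for versions of it. We include a proof of the form used here.

**Lemma 6.** *We have $\mathcal M_p\le\sup_\mu\int I_{p,\mu}\,d\mu$, where the supremum is over finitely supported measures.*

*Proof.* Denote the supremum by $m$, and let $F\subset S$ be finite. For $t\in F$, the function $\mu\mapsto I_{p,\mu}(t)\in(0,\infty]$ is continuous on the simplex of measures on $F$. It is finite exactly when $\mu\{t\}>0$. Thus the sets
$$\{\mu:I_{p,\mu}(t)=\min_{s\in F}I_{p,\mu}(s)\},\qquad t\in F,$$
are closed, and every $\mu$ belongs to one whose index $t$ lies in the support of $\mu$. By the Knaster–Kuratowski–Mazurkiewicz lemma, they have a common point $\mu_F$. The function $I_{p,\mu_F}$ is constant on $F$, so it is at most $m$ there.

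Take finite $1/n$-nets $F_n$, and pass to a subsequence along which $\mu_{F_n}$ converges weakly to a measure $\mu$. For $t\in S$, choose $t_n\in F_n$ with $t_n\to t$. For every $a>0$,
$$\limsup_n\mu_{F_n}(B(t_n,r))\le\mu(B(t,r+a)).$$
Since the balls are closed, this also holds for $a=0$. Fatou's lemma gives $I_{p,\mu}(t)\le m$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $R$ be strongly locally nondeterministic with constant $\kappa$.*

a) *If a majorizing measure exists, then, for every $0<p\le1/2$,*
$$
\sup_{X\in\mathcal X}\mathbf P\{\operatorname{dev}(X-f)>33K\mathcal M_p\}\le p\le
\sup_{X\in\mathcal X}\mathbf P\Big\{\operatorname{dev}(X-f)>\frac{\varepsilon\kappa}{450}\,\mathcal M_p\Big\}.
$$

b) *If no majorizing measure exists, then there is $X\in\mathcal X$ with $\operatorname{dev}(X-f)=\infty$ almost surely.*

*Proof.* For $0<m\le1$, we have
$$
v(1/m)\le2v(1)+4\sum_{n\ge1}\big(v(n)-v(n-1)\big)(1-m)^n. \tag{12}
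$$
For $m>1/2$, this follows from $v(2)\le2v(1)$. For $m\le1/2$, put $l=\lfloor1/(2m)\rfloor\ge1/(4m)$. Then $(1-m)^n\ge1/2$ for $n\le l$. So the sum is at least $v(l)/2$, which is at least $v(1/m)/4$ because $w$ is nonincreasing.

By Definition 4,
$$
\sigma_n(\mu)\ge\kappa\,\mathbf E\min_{i<n}d(t_n,t_i)=\kappa\int_S\int_0^D\big(1-\mu(B(t,r))\big)^n\,dr\,d\mu(t).
$$
For finitely supported $\mu$, put $m=\mu(B(t,r))$ in (12) and integrate. Lemmas 6 and 4, together with (2) and (3), give
$$\mathcal M_p\le2v(1)D+\frac4\kappa\,\mathcal P_p\le\frac{74}\kappa\,W_p .$$
The assertions now follow from Lemma 5 and Theorem 1a). ∎

**Corollary 1.** *In Theorem 2, let $U(x)=|x|^q$ with $q\ge2$, and let $\mathcal M_1<\infty$. Then, for all $x>0$,*
$$
\min\Big\{\frac12,\Big(\frac{\varepsilon\kappa\mathcal M_1}{450\,x}\Big)^q\Big\}\le\sup_{X\in\mathcal X}\mathbf P\{\operatorname{dev}(X-f)>x\}\le\Big(\frac{33K\mathcal M_1}{x}\Big)^q .
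$$

*Proof.* Use $\mathcal M_p=p^{-1/q}\mathcal M_1$ in Theorems 1a) and 2a). ∎

**Corollary 2.** *In Theorem 2, let $U\in\Delta_2$. Then every $X\in\mathcal X$ has a continuous version if and only if a majorizing measure exists.*

*Proof.* Necessity follows from Theorem 2b). For sufficiency, we use approximation by finite $\sigma$-algebras, as in [18] and [3].

Let the finite $\sigma$-algebras $\mathcal F_n$ increase and generate the same $\sigma$-algebra as the values of $X$ on a countable dense set. The processes $X_n(t)=\mathbf E(X(t)\mid\mathcal F_n)$ have continuous paths. Let $Z_{n,l}(s,t)$ be the increment of $X_n-X_l$ between $s$ and $t$, divided by $d(s,t)$. By Lemma 1b) with $V=U$, for every $z>0$,
$$
\mathbf E\operatorname{osc}(X_n-X_l)\le\frac{32m}z\Big(1+\int\mathbf EU\big(zZ_{n,l}(s,t)\big)\,d\pi(s,t)\Big).
$$

Conditional expectations are contractions of $L_U$, and bounded variables are dense in $L_U$ because $U\in\Delta_2$. Hence $\|Z_{n,l}(s,t)\|_U$ is at most $2K$ and, by martingale convergence, tends to zero as $n,l\to\infty$. So the integrand tends to zero, and it is uniformly bounded by the $\Delta_2$ condition. Since $z$ is arbitrary and $X_n(t)\to X(t)$ in $L_1$, the sequence $(X_n)$ is Cauchy in $L_1(\Omega;C(S))$. Its limit is a continuous version of $X$. ∎

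## 5 Examples of existence and nonexistence of majorizing measures

Suppose that a measure $\lambda$ satisfies $\lambda(B(t,r))\le b(r)$ for all $t\in S$ and $r\in(r_0,r_1)\subset(0,D)$. Then
$$
\mathcal M_p\ge\frac12\int_{r_0}^{r_1}v\Big(\frac1{2b(r)}\Big)dr. \tag{13}
$$
Indeed, for any $\mu$, Fubini's theorem gives $\int\mu(B(t,r))\,d\lambda(t)\le b(r)$. So $\mu(B(t,r))\le2b(r)$ on a set of $\lambda$-measure at least $1/2$. It remains to integrate $I_{p,\mu}$ with respect to $\lambda$.

Following [19], we call a process with covariance $e^{-\tau|t-s|}$ a *generalized Ornstein–Uhlenbeck process*. By Example 1(ii), Theorem 2 applies to these processes on every compact subset of the line. On an interval, the answer is explicit.

**Theorem 3.** *Let Assumptions 1 and 2 hold with $S=[0,T]$ and $R(s,t)=e^{-\tau|t-s|}$. Then $J_p/4\le\mathcal M_p\le\sqrt2\,J_p$, where*
$$J_p=\int_0^{\min\{1,\sqrt{\tau T}\}}U^{-1}\Big(\frac{\tau T}{p\,r^2}\Big)dr .$$
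*All processes from $\mathcal X$ have almost surely finite averaged deviations if*
$$
\int_1^\infty\frac{dx}{\sqrt{U(x)}}<\infty. \tag{14}
$$
*If (14) fails, then one of them has an almost surely infinite averaged deviation.*

*Proof.* Put $\delta=\min\{1,\sqrt{\tau T}\}$. We have
$$\min\{1,\tau|t-s|\}\le d^2(s,t)\le2\min\{1,\tau|t-s|\},$$
so $\delta\le D\le\sqrt2\,\delta$. Let $\lambda$ be the normalized Lebesgue measure. For $r\le D$, we have $\lambda(B(t,r))\ge r^2/(2\tau T)$, which gives the upper bound. For $r<\delta$, we have $\lambda(B(t,r))\le2r^2/(\tau T)$. The lower bound follows from (13) and $v(y/4)\ge v(y)/2$.

Finally, $J_1=\int_0^\infty\min\{\delta,\sqrt{\tau T/U(x)}\}\,dx$ is finite exactly under (14). Apply Theorem 2. ∎

**Remark 1.** For $U(x)$ proportional to $x^2\ln^\alpha(e+|x|)$, condition (14) means that $\alpha>2$.

For $U(x)=x^2$, we obtain a centered generalized Ornstein–Uhlenbeck process that is almost surely unbounded. This is a counterpart of Menshov's divergent orthogonal series. It contradicts [19, Theorem 5], whose hypotheses are satisfied, in the notation of that paper, by $f=0$, $\delta(y)=y$, $\beta_1=1/4$, $\beta_2=3/4$, and $\alpha=3$. The proof there substitutes an upper bound for $d_f$ into the negative power $d_f^{\,2-2\alpha}$.

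An orthonormal system $(\psi_n)$ on a probability space is *$U$-lacunary* if $\|\sum c_n\psi_n\|_U\le C(\sum c_n^2)^{1/2}$ for some $C$ and all finite sums. For $U(x)=x^2$, part a) below is the theorem of Paszkiewicz [15].

**Theorem 4.** *Let $U\in\Delta_2$ satisfy Assumption 1.*

a) *Let $a_n\ne0$ and $\sum a_n^2<\infty$. Let $S$ consist of the sums $s_n=\sum_{i\le n}a_i^2$, $0\le n\le\infty$, with the metric $\sqrt{|s-t|}$. The series $\sum a_n\psi_n$ converges almost surely for every $U$-lacunary system if and only if $S$ carries a majorizing measure.*

b) *Almost sure convergence holds for all $(a_n)\in\ell_2$ and all $U$-lacunary systems if and only if (14) holds.*

*Proof.* a) Multiplying the whole system by one independent random sign, we may assume that it is centered. Then $X(s_n)=\sum_{i\le n}a_i\psi_i$, with the $L_U$-limit for $n=\infty$, is a strictly Orlicz process with covariance $\min(s,t)$. Conversely, the normalized increments of any such process form a $U$-lacunary system. By Example 1(i), Corollary 2 gives sufficiency, and Theorem 2b) gives necessity.

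b) Suppose that (14) holds, and discard the zero coefficients. Let $\mu$ be the image of the uniform law on $[0,s_\infty]$ under a nearest-point map to $S$. Then $\mu(B(t,r))\ge r^2/(2s_\infty)$ for $r\le D$, so $\mu$ is majorizing.

Suppose that (14) fails. Form $(a_n)$ from consecutive blocks, where the $j$th block has $m_j$ equal terms whose squares sum to $2^{-j}$. Let $\lambda$ be uniform on the corresponding $m_j$ points of $S$. Then $\lambda(B(t,r))\le3\cdot2^jr^2$ for $r^2\ge2^{-j}/m_j$. By (13),
$$\mathcal M_1\ge2^{-1-j/2}\int_{m_j^{-1/2}}^1U^{-1}\Big(\frac1{6u^2}\Big)du .$$
We can choose $m_j$ so that the right side exceeds $j$. Then $\mathcal M_1=\infty$, and a) applies. ∎

In the last example, we use Theorem 1 directly, without assuming nondeterminism in the sense of Definition 4.

**Theorem 5.** *Let Assumption 1 hold, and let $S=[0,1]^k$. Let $R$ be stationary with a spectral density $g(\omega)$ bounded above and below by positive multiples of $(1+|\omega|)^{-k-2\beta}$, where $\beta>0$. All processes from $\mathcal X$ are almost surely bounded if*
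$$
\int_1^\infty U(x)^{-\beta/k}\,dx<\infty. \tag{15}
$$
*If (15) fails, then one of them is almost surely unbounded.*

*Proof.* Suppose that (15) fails. We estimate prediction errors by the standard Fourier argument; see [8, Chapter 18]. Let $\chi(u)=\int e^{i\langle\omega,u\rangle}\hat\chi(\omega)\,d\omega$ be smooth and supported in the open unit ball, with $\chi(0)=1$. If $r=\min_l|t-s_l|>0$, then, for any coefficients $a_l$,
$$
1=\int\Big(1-\sum_la_le^{i\langle\omega,s_l-t\rangle}\Big)r^k\hat\chi(r\omega)\,d\omega
\le\Big|\phi(t)-\sum_la_l\phi(s_l)\Big|\Big(\int\frac{r^{2k}|\hat\chi(r\omega)|^2}{g(\omega)}\,d\omega\Big)^{1/2}.
$$
Since $r\le\sqrt k$, the last factor is at most $Cr^{-\beta}$. So the prediction error is at least $r^\beta/C$.

Let $\mu$ be the Lebesgue measure. With probability at least $1/2$, the point $t_n$ is at Euclidean distance at least $\frac12(2n)^{-1/k}$ from $t_0,\dots,t_{n-1}$. Thus $\sigma_n(\mu)\ge cn^{-\beta/k}$ and $\mathcal P_1=\infty$. Apply Theorem 1c).

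Now suppose that (15) holds, and fix an integer $m>\beta$. On each dyadic cube of side $2^{-j}$, let $L_j$ be tensor-product Lagrange interpolation at a scaled copy of a fixed grid of $(m+1)^k$ interior points. These operators are uniformly bounded in the supremum norm and reproduce polynomials of degree at most $m$. By Taylor's formula, their error on the function $e^{i\langle\omega,\cdot\rangle}$ is at most $C\min\{1,(2^{-j}|\omega|)^m\}$. Integrating the square of this bound against $g$ and using Definition 1, we get
$$\|X(t)-L_jX(t)\|_U\le CK2^{-j\beta}.$$
In particular, $L_jX(t)\to X(t)$ almost surely for each $t$.

On each cube of side $2^{-j}$, the difference $L_jX-L_{j-1}X$ is a polynomial, bounded by a constant times its largest absolute value on the grid. Jensen's inequality gives $\mathbf E\max_{i\le n}|Z_i|\le U^{-1}(n)\max_i\|Z_i\|_U$ for any variables $Z_i$. Therefore
$$
\mathbf E\sup_t|X(t)|\le CK\sum_{j\ge0}2^{-j\beta}U^{-1}(2^{jk})\le C'K\int_0^\infty\min\{1,U(x)^{-\beta/k}\}\,dx<\infty .\qquad∎
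$$

**Remark 2.** Nondeterminism cannot be dropped from Theorem 2. For $k=3$, $\beta=2$, and $U(x)=x^2$, condition (15) holds, so all processes from $\mathcal X$ are bounded. However, $d(s,t)\ge c|s-t|$, and (13) shows that there is no majorizing measure.
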